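# The largest dimension-independent radius of convergence under a center-Lipschitz condition in Banach and Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a convergence ball can be when the method is arbitrary. The operator is continuously differentiable and satisfies the affine invariant center-Lipschitz condition, with constant $L_0$, at a regular solution. If the condition holds on the whole space, the critical radius is $0.74625\ldots/L_0$ for the class of all Banach spaces, where the constant is the positive root of $17b^3+66b^2-48b-8$. For Hilbert spaces it is $1/L_0$. If the condition holds on the ball of radius $1/L_0$, the two values are $1/(\sqrt2L_0)$ and $\cos(\pi/12)/L_0$. Below these radii we give convergent methods that use only the operator and its first derivative. Their number of evaluations does not depend on the dimension when the derivative is Lipschitz. Above them, no method converges to the given solution in every space of the class, whatever its order, memory or number of evaluations. We also show that, if the center-Lipschitz condition and a remainder condition with constant $L\in[L_0,3L_0]$ are assumed only near the convergence ball itself, then no method for general Banach spaces improves on Newton's radius $2/(2L_0+L)$.

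**Keywords:** Banach space; radius of convergence; center-Lipschitz condition; Newton's method; Jarratt's method; homotopy; lower bound

**Classification:** 65J15, 65H10, 65H20, 65Y20

## 1. Introduction

Let $\mathbf X,\mathbf Y$ be real Banach spaces. We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls. Our subject is the distance from which a solution $x^\star$ of

$$F(x)=0,\qquad F:\mathbf X\to\mathbf Y, \tag{1.1}$$

can be reached by iteration.

Argyros, González and Khattri [3] analysed the Jarratt-type method

$$\begin{cases}y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad z_n=x_n+\frac23(y_n-x_n),\\ H_n=F'(x_n)^{-1}(F'(z_n)-F'(x_n)),\\ x_{n+1}=y_n-\frac{3\alpha}4\left(I+\frac32H_n\right)^{-1}H_n(y_n-x_n)\end{cases} \tag{1.2}$$

under hypotheses on the first derivative. We use their hypotheses on a ball $U(x^\star,R)$, $0<R\le\infty$, and add continuity of $F'$:

**(C₁)** $F$ is continuously differentiable on $U(x^\star,R)$, $F(x^\star)=0$, and $F'(x^\star)$ is invertible;

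**(C₂)** $\|F'(x^\star)^{-1}(F'(x)-F'(x^\star))\|\le L_0\|x-x^\star\|$ on $U(x^\star,R)$;

**(C₃)** $\|F'(x^\star)^{-1}(F(x)-F'(x)(x-x^\star))\|\le\frac L2\|x-x^\star\|^2$ on $U(x^\star,R)$.

Nothing is assumed about $F$ outside this ball. Condition (C₂) implies (C₃) with $L=3L_0$. The further bound $\mathcal M$ on the derivative that is used in [3] can always be taken to be $2$.

The radius found in [3] is smaller than the radius

$$r_{\mathcal A}=\frac2{2L_0+L}$$

of Newton's method; see [3, Remarks 2.3]. Radii have been computed for many other schemes, for instance in [2]. Under the full Lipschitz condition with constant $\overline L$, Newton's method has the sharp radius $2/(3\overline L)$ [11], [12], and [14] extends this to more general conditions. Optimal radii of interpolatory iterations are studied in [13]. Each of these results fixes the method in advance. Limits valid for all methods are known for the order of convergence [5], [6], for global convergence [15], and for fixed point problems [8], [9]. We know of no earlier determination of the best radius over all methods under the conditions above.

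A simple example gives a first limit. Both zeros, $0$ and $2$, of

$$f(x)=x-x^2/2 \tag{1.3}$$

satisfy (C₁) and (C₂) with $L_0=1$ and $R=\infty$. A sequence started at $x_0=1$ cannot converge to both, so no radius exceeds $1/L_0$. Under (C₂) alone, Newton's radius is $2/(5L_0)$. We shall locate the exact limit between these two numbers.

From now on we multiply the norm of $\mathbf X$ by $L_0$, so that $L_0=1$. A *method* knows the spaces, the constants and the starting point $x_0$. It evaluates $F$ and its derivatives at adaptively chosen points and produces approximations, each after finitely many evaluations. Its memory and its other computations are unrestricted.

**Definition 1.1.** Fix $R$ and a class of spaces $\mathbf X$, and consider the operators satisfying (C₁) and (C₂). Let $\Lambda\le\infty$ denote a Lipschitz constant of $F'(x^\star)^{-1}F'$ on $U(x^\star,\min\{R,2\})$.

A radius $r$ is *attainable* if some deterministic method, using only $F$ and $F'$, converges to $x^\star$ whenever $\|x_0-x^\star\|\le r$, in every space of the class. For $\Lambda<\infty$ we also require that it reach the error $1/5$ within a number of evaluations bounded in terms of $r$, $\Lambda$ and the constants of the hypotheses.

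A radius $r$ is *obstructed* if there are finite $\Lambda,c>0$ for which the following two statements hold. They concern $C^\infty$ operators with this $\Lambda$ and starting points with $\|x_0-x^\star\|<r$. Each evaluation may return the whole germ of $F$ at the chosen point.

**(O₁)** In some (nonseparable) space of the class, no deterministic method converges to $x^\star$ for all these problems.

**(O₂)** For every large $d$, the class contains a $d$-dimensional space in which any randomized method that reaches the error $1/5$ with probability at least $1/2$ on each of these problems needs at least $e^{cd}$ evaluations in the worst case.

The following table gives the supremum of the attainable radii, in units of $1/L_0$.

| (C₂) is assumed on | Banach spaces | Hilbert spaces |
|---|---|---|
| an arbitrarily small enlargement of the convergence ball | $2/5$ | $2/\sqrt5=0.8944\ldots$ |
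| $U(x^\star,1/L_0)$ | $1/\sqrt2=0.7071\ldots$ | $\cos(\pi/12)=0.9659\ldots$ |
| the whole space | $0.74625\ldots$ | $1$ |

The entry $1$ is sharp by (1.3). Above each of the other five entries the radius is obstructed. We find the critical radius for all $R\ge1$ in Banach spaces, and for $R\le1$ and $R\ge2$ in Hilbert spaces. We do not determine it for $2/5<R<1$ in Banach spaces or for $1<R<2$ in Hilbert spaces.

The first row is the setting of [3], where the domain only has to contain the closed convergence ball. In that setting we prove that $r_{\mathcal A}$ is optimal among all methods for each $L\in[L_0,3L_0]$. The other rows show what can be gained when the iterates are allowed to move away from $x^\star$ for a while.

Our main method follows the classical affine homotopy [1], [16]. A second method is a nonlinear Krylov search, loosely in the spirit of [4]. For the lower bounds we construct planar examples and hide them among almost orthogonal directions, a device familiar from oracle complexity [10].

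Section 2 contains the convergence results, Section 3 proves that the radii are optimal, and Section 4 gives examples.

## 2. Local convergence analysis

We begin with the scalar functions that define the radii. For $1\le R\le\infty$, $k\ge1$ and $0\le b<1$, put

$$\varphi_R(k)=\max_{0\le s\le R}\Big(ks-\frac{s^2}2\Big),\qquad \Delta(b,k)=\varphi_R(k)-\frac{b(k-1)(k+b)}{k-b}. \tag{2.1}$$

The maximum is attained at $s=\min\{k,R\}$. We have $\Delta(b,1)=1/2$, and $\Delta$ is strictly decreasing in $b$ when $k>1$. The derivative

$$\partial_k\Delta=\min\{k,R\}-b-\frac{2b^2(1-b)}{(k-b)^2}$$

is increasing in $k$, and it is nonnegative when $k\ge(1+\sqrt2)b$. Hence $\min_{k\ge1}\Delta(b,k)$ exists and is continuous in $b$. It is positive at $b=0$ and negative at $b=3/4$ (take $k=7/5$).

Let $\rho_B(R)\in(0,3/4)$ be the smallest zero of this minimum. For $b=\rho_B(R)$ there is then a number $k$ with

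$$\Delta(b,k)=0,\qquad 1<k\le(1+\sqrt2)b. \tag{2.2}$$

To compute two cases, write $v=k-b$. For $R=1$,

$$\Delta=(1-b)v+\frac{2b^2(1-b)}v+2b-3b^2-\frac12 .$$

If $b\le\sqrt2-1$, the minimum is $1/2$. Otherwise it is attained at $v=\sqrt2\,b$ and equals $2c-c^2-\frac12$, where $c=(1+\sqrt2)b$. Thus $\rho_B(1)=1/\sqrt2$.

For $R=\infty$,

$$2v\Delta=v^3-b(5b-2)v+4b^2(1-b).$$

At $b=\rho_B(\infty)$ this cubic has a double root, so $(5b-2)^3=108b(1-b)^2$. That is,

$$17b^3+66b^2-48b-8=0,\qquad \rho_B(\infty)=0.74625\ldots$$

The minimizer is $k=1.402\ldots$. Since $\Delta$ is convex in $k$, it follows that $\rho_B(R)=\rho_B(\infty)$ for all $R\ge3/2$.

For Hilbert spaces and $0<b\le R\le1$, put

$$\Theta(b,R)=\arcsin b+\arcsin\frac bR+\arcsin\frac R2,\qquad \rho_H(R)=\sup\{b<R:\Theta(b,R)<\pi\}. \tag{2.3}$$

If $R\le2/\sqrt5$, then $\rho_H(R)=R$. If $R>2/\sqrt5$, then $\rho_H(R)<R$ and $\Theta(\rho_H(R),R)=\pi$. In particular $\rho_H(1)=\cos(\pi/12)$.

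In the proofs of this section we take $x^\star=0$ and set $G=F'(x^\star)^{-1}F$ and $E=G'(x_0)-I$. The methods do not know $G$ or $E$. For $\|x_0\|\le r<R$, condition (C₂) gives

$$\|E\|\le r,\qquad \|G(x)-x\|\le\tfrac12\|x\|^2\quad(\|x\|<R). \tag{2.4}$$

By the Banach lemma, a Newton step $x\mapsto x_+$ satisfies

$$\|x_+\|\le\frac{L\|x\|^2}{2(1-\|x\|)}\qquad(\|x\|<\min\{R,1\}), \tag{2.5}$$

where $L=3$ is always allowed. It is therefore enough to find a point of $U(0,R)$ with $\|x\|\le1/5$. Newton's method converges quadratically from there.

**Theorem 2.1.** *Under* (C₁) *and* (C₂)*, the radius $r$ is attainable in each of the following cases:*

(a) *Banach spaces, $1\le R\le\infty$ and $r<\rho_B(R)$;*

(b) *Hilbert spaces, $0<R\le1$ and $r<\rho_H(R)$.*

*The method follows, by damped Newton steps, the zeros of*

$$P_\tau(x)=(1-\tau)(x-x_0)+\tau F'(x_0)^{-1}F(x),\qquad 0\le\tau\le1. \tag{2.6}$$

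**Proof:** We may assume $R\le2$. With $\sigma=1-\tau$,

$$(I+E)P_\tau(x)=\sigma(I+E)(x-x_0)+\tau G(x)=x-T_\tau(x), \tag{2.7}$$

where

$$T_\tau(x)=\sigma x_0-\sigma E(x-x_0)-\tau(G(x)-x),\qquad \|T_\tau'(x)\|\le\sigma r+\tau\|x\|.$$

The implicit function theorem gives a $C^1$ path of zeros $x(\tau)$ with $x(0)=x_0$. Continue it maximally inside the region where $\|x\|<R$ and $\sigma r+\tau\|x\|<1$. We claim that there is $\delta>0$, depending only on $r$ and $R$, such that

$$\|x(\tau)\|\le R-2\delta,\qquad \sigma r+\tau\|x(\tau)\|\le1-2\delta \tag{2.8}$$

along this path.

*Proof of (2.8) in case* (a). Put $s=s(\tau)=\|x(\tau)-\sigma x_0\|+\sigma r$. Then $\|x(\tau)\|\le s$ and $\|x(\tau)-x_0\|\le s-\sigma r+\tau r$. From $x=T_\tau(x)$ and (2.4) we get

$$(1-\sigma r)(s-\sigma r)\le\sigma\tau r^2+\tau s^2/2. \tag{2.9}$$

Let $K$ be the compact set of all $(\tau,s)\in[0,1]\times[0,R]$ that satisfy (2.9) and $\sigma r+\tau s\le1$. We show that $s<R$ and $\sigma r+\tau s<1$ on $K$.

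For $\tau=0$, (2.9) gives $s\le r<1$. For $\tau>0$, let $k=(1-\sigma r)/\tau\ge1$. Then $\sigma=(k-1)/(k-r)$, and the condition $\sigma r+\tau s\le1$ reads $s\le k$. Dividing (2.9) by $\tau$ gives

$$ks-\frac{s^2}2\le\frac{r(k-1)(k+r)}{k-r}<\varphi_R(k),$$

because $r<\rho_B(R)$. Hence $s\ne\min\{k,R\}$, which gives both strict inequalities.

The continuous curve $(\tau,s(\tau))$ starts at $(0,r)\in K$ and satisfies (2.9), so it cannot leave $K$. Now (2.8) follows from the compactness of $K$.

*Proof of (2.8) in case* (b). Choose $s_0\in(r,R)$ with $\Theta(r,s_0)<\pi$, and suppose that $x=x(\tau)$ has norm $s_0$. Then $x\ne x_0$ and $G(x)\ne0$. By (2.7), the vectors $(I+E)(x_0-x)$ and $G(x)$ have the same direction.

If $\|v-w\|\le\kappa\|w\|$ with $w\neq0$ and $\kappa<1$, then the angle between $v$ and $w$ is at most $\arcsin\kappa$. Therefore

$$\angle(x_0-x,G(x))\le\arcsin r,\qquad \angle(G(x),x)\le\arcsin\frac{s_0}2,\qquad \angle(x,x-x_0)\le\arcsin\frac r{s_0}.$$

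These three angles add up to at least $\angle(x_0-x,x-x_0)=\pi$, a contradiction. So $\|x(\tau)\|<s_0$ throughout, and (2.8) holds with $2\delta=R-s_0$.

*The path ends at the solution.* The $\tau$-derivative of (2.7) has norm at most $10$ when $\|x\|<R\le2$. By (2.8), $\|x'(\tau)\|\le5/\delta$. The path is thus Lipschitz and stays away from the boundary of the region, so it extends to $\tau=1$. There $G(x(1))=0$ and $\|x(1)\|<1$, and (2.4) gives $x(1)=0$.

*Following the path.* Put $C=2/\delta\ge4$. On $B_\tau=\overline U(x(\tau),\delta)$ we have $\|T_\tau'\|\le1-\delta$. Also $1-r\ge2\delta$, by (2.8) at $\tau=0$. Hence, for $x\in B_\tau$,

$$\|P_\tau'(x)^{-1}\|\le C,\qquad C^{-1}\|x-x(\tau)\|\le\|P_\tau(x)\|\le C\|x-x(\tau)\|. \tag{2.10}$$

The method increases $\tau$ from $0$ to $1$ in equal steps of length at most $1/(6C^4)$. For each $\tau$ it repeats the following correction until $\|P_\tau(x)\|\le1/(2C^4)$. It computes $q=P_\tau'(x)^{-1}P_\tau(x)$ and replaces $x$ by $x-hq$, where $h$ is the first of $1,\frac12,\frac14,\dots$ for which

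$$\|P_\tau(x-hq)\|\le(1-h/2)\|P_\tau(x)\|. \tag{2.11}$$

When the corrections end, $\|x-x(\tau)\|\le1/(2C^3)$. After $\tau$ is increased, we have $\|x-x(\tau)\|\le C^{-3}$, so $x\in B_\tau$ and $\|P_\tau(x)\|\le C^{-2}$. These two properties imply $\|x-x(\tau)\|\le\delta/2$ and $\|q\|\le\delta/2$. All trial points therefore lie in $B_\tau$, and both properties persist under (2.11). Each search for $h$ ends because $P_\tau$ is differentiable.

Suppose that the corrections for some $\tau$ never end. The residuals then stay above $1/(2C^4)$, so the accepted steps satisfy $\sum h_i<\infty$, and the points $x^{(i)}$ converge in $B_\tau$. Continuity of $F'$ at their limit gives

$$P_\tau(x^{(i)}-2h_iq_i)=(1-2h_i)P_\tau(x^{(i)})+o(h_i).$$

For large $i$ the step $2h_i$ would thus have been accepted, a contradiction. So the method reaches $\tau=1$ after finitely many evaluations, with $\|x\|\le1/(2C^3)<1/5$.

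Finally, if $\Lambda<\infty$, then $P_\tau'$ has Lipschitz constant $C\Lambda$, and

$$\|P_\tau(x-hq)\|\le(1-h+C\Lambda h^2/2)\|P_\tau(x)\|.$$

Every $h\le\min\{1,1/(C\Lambda)\}$ then passes (2.11). The number of evaluations is consequently bounded by a polynomial in $C$ and $\Lambda$. $\square$

When (C₂) holds on a larger ball of a Hilbert space, a different method reaches the limit set by (1.3).

**Theorem 2.2.** *Under* (C₁) *and* (C₂) *with $R\ge2$, every $r<1$ is attainable in Hilbert spaces. The error $1/5$ is reached using $F'(x_0)$ and a number of values of $F$ that is bounded in terms of $r$ alone.*

**Proof:** Let $\Phi=F'(x_0)^{-1}F=(I+E)^{-1}G$ and $Z_1=\{0\}$. Given $Z_j$, choose a maximal $(1/j)$-separated subset $S_j$ of $(x_0+Z_j)\cap\overline U(x_0,3)$, and put

$$Z_{j+1}=Z_j+\operatorname{span}\Phi(S_j).$$

The dimension of $Z_j$ and the size of $S_j$ are bounded in terms of $j$. The method stops when it finds $x\in S_j$ with

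$$\|x-x_0\|\le1,\qquad\|\Phi(x)\|\le(1-r)/20. \tag{2.12}$$

Such a point has $\|x\|\le1+r$. By (2.4), $\frac{1-r}2\|x\|\le\|G(x)\|\le2\|\Phi(x)\|$, so $\|x\|\le1/5$.

Conversely, $\|\Phi(x)\|\le2\|x\|/(1-r)$ for $\|x\|<2$, so every point with $\|x\|\le(1-r)^2/40$ satisfies (2.12). It therefore suffices to prove that, if the construction is continued indefinitely,

$$\operatorname{dist}(0,x_0+Z_j)\to0\quad\text{uniformly over all the problems considered.}$$

Suppose not. Then there are $c>0$ and problems indexed by $i$ with $\operatorname{dist}(0,x_0^i+Z_i^i)\ge c$. Take the ultraproduct of their spaces along a free ultrafilter, which is again a Hilbert space [7]. Denote by $x_0$, $E$ and $Z_j$ the objects induced by $(x_0^i)$, $(E^i)$ and $(Z_j^i)$. Let $Z$ be the closure of $\bigcup_jZ_j$, and put

$$V=x_0+Z,\qquad W=(I+E)Z.$$

Then $\|E\|\le r$ and $b=\operatorname{dist}(0,V)\in[c,r]$. We claim that

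$$\operatorname{dist}(x,W)\le\|x\|^2/2\qquad(x\in V,\ \|x\|<2). \tag{2.13}$$

By continuity we may suppose $x\in x_0+Z_j$. For large $l\ge j$, the representatives of $x$ lie, for almost all $i$, within $1/l$ of points $s^i\in S_l^i$ of norm less than $2$. We have $G^i(s^i)\in(I+E^i)Z^i_{l+1}$, and the vectors $\Phi^i(s^i)$ are bounded. By (2.4), $\operatorname{dist}(x,W)\le1/l+(\|x\|+1/l)^2/2$. Letting $l\to\infty$ proves (2.13).

Let $bu$ be the point of $V$ nearest to $0$, so that $\|u\|=1$ and $u\perp Z$. The compression of $I+E^*$ to $Z$ is invertible, because $\|E\|<1$. Hence there is $q\in Z$ with $(I+E^*)(u+q)\perp Z$, that is, $u+q\perp W$.

Normalize $u+q$ to a unit vector $m=\kappa u+v$, where $0<\kappa\le1$, $v\in Z$ and $\|v\|^2=1-\kappa^2$. Apply (2.13) to $x=bu+v$. Since $\langle m,x\rangle\le\operatorname{dist}(x,W)$, we obtain

$$2b\kappa+1-\kappa^2\le b^2.$$

The left side is concave in $\kappa$. Its values at $\kappa=0$ and $\kappa=1$ are $1$ and $2b$, and both exceed $b^2$. This contradiction completes the proof. $\square$

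**Remarks 2.3.**

1. After finitely many Newton steps, the iterates enter the convergence ball of (1.2), and one may continue with that method. The radii above are therefore compatible with fourth-order convergence for smooth operators.
2. The proof of Theorem 2.2 gives no explicit bound on the number of evaluations, and we do not propose its method for computation.
3. The function (1.3) also satisfies the full Lipschitz condition with $\overline L=1$. Thus $1/\overline L$ is the critical radius in Hilbert spaces when that stronger condition holds on the whole space.

## 3. Optimality of the radii

**Theorem 3.1.** *Assume* (C₁) *and* (C₂)*.*

(a) *In Banach spaces, for $1\le R\le\infty$, every $r>\rho_B(R)$ is obstructed.*

(b) *In Hilbert spaces, for $2/\sqrt5<R\le1$, every $r>\rho_H(R)$ is obstructed.*

(c) *In Banach spaces, assume also* (C₃) *with $1\le L\le3$. Every $r<r_{\mathcal A}=2/(2+L)$ is attainable for all $R>r$. Every $r>r_{\mathcal A}$ is obstructed for some $R>r$.*

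We reduce the theorem to constructions in the plane. Give $\mathbb R^2$ coordinates $(t,z)$, a norm $\|\cdot\|_0$ and unit vectors $n=(n_1,1)$ and $p=(p_1,p_2)$, in one of two ways:

- the *Euclidean plane*, with $n=(0,1)$ and $p_2>0$;
- the *$\lambda$-plane*, $0<\lambda<1$, with $n=(-1,1)$, $p=(1,\lambda)$ and $\|\xi n+\eta p\|_0=|\xi|+|\eta|$.

In both cases $|t|,|z|\le\|(t,z)\|_0$ and $\|(0,1)\|_0\le2$.

Let $0<b<\min\{1,R\}$ and $1\le L\le3$. A *trap* with parameters $(b,R,L)$ is a locally Lipschitz function $\Gamma:\mathbb R^2\to\mathbb R$ with the following properties.

**(T₁)** $\Gamma$ is a quadratic form near $0$.

**(T₂)** For almost every $e$ with $\|e\|_0<R$,
$$\|\Gamma'(e)\|\le\|e\|_0,\qquad|\Gamma(e)-\Gamma'(e)e|\le\tfrac L2\|e\|_0^2 .$$

**(T₃)** $\Gamma(t,z)=at+\beta$ for $z\ge b$, where $0<a<1$ and $\beta p_2=b(1-ap_1)$.

For $L=3$, the second inequality in (T₂) follows from the first. The meaning of (T₃) is that the map $e\mapsto e-\Gamma(e)p$, which vanishes at $0$, is affine on the half-plane $z\ge b$ and has a second zero on the line $z=b$. The starting point will lie on this line.

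**Lemma 3.2.** *If a trap with parameters $(b,R,L)$ exists, then every $r>b$ is obstructed under* (C₁)–(C₃) *in Banach spaces. If the plane is Euclidean, it is obstructed in Hilbert spaces.*

**Proof:** Let $\varepsilon>0$ be small. The constants in $O(\varepsilon)$ depend only on the trap.

*Smoothing.* Convolve $\Gamma$ with an even smooth probability density supported in $\{\|e\|_0\le\varepsilon\}$, and subtract the value of the result at $0$. By (T₁), the function $\tilde\Gamma$ so obtained equals $\Gamma$ on a fixed neighbourhood of $0$. Outside that neighbourhood, a shift by $\varepsilon$ changes the bounds in (T₂) by a factor $1+O(\varepsilon)$. So $\tilde\Gamma$ satisfies (T₂) up to this factor for $\|e\|_0<R-\varepsilon$. Moreover,

$$\tilde\Gamma(t,z)=at+\tilde\beta\quad(z\ge b+\varepsilon),\qquad\tilde\beta=\beta+O(\varepsilon^2). \tag{3.1}$$

*The space.* Let $\mathbf H$ be a Hilbert space with norm $|\cdot|$. Let $\mathcal U\subset\mathbf H$ be a set of unit vectors with $|\langle u,v\rangle|\le\varepsilon^2/2$ for $u\ne v$. Put $\mathbf X=\mathbb R\times\mathbf H$. In the Euclidean case we use the Hilbert norm on $\mathbf X$. For the $\lambda$-plane we take $\varepsilon^2/2\le\lambda$ and use

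$$\|(t,w)\|=\max\Big\{|w|,\ \sup_{u\in\mathcal U}\|(t,\langle u,w\rangle)\|_0\Big\}.$$

In both cases the linear maps $(t,w)\mapsto w$ and $(t,w)\mapsto(t,\langle u,w\rangle)$ have norm at most $1$, and

$$\|(n_1,u)\|\le1,\qquad\|(p_1,p_2u)\|\le1,\qquad\|(0,u)\|\le2\qquad(u\in\mathcal U). \tag{3.2}$$

For the $\lambda$-plane, the first two inequalities hold because its unit ball contains the segments $\{-1\}\times[-\lambda,1]$ and $\{1\}\times[-1,\lambda]$.

*The operators.* Put $\tilde b=b+4\varepsilon<1$ and $\tilde p_2=\tilde b(1-ap_1)/\tilde\beta=p_2+O(\varepsilon)$. For $u\in\mathcal U$ define

$$\pi_u(t,w)=\Big(t,\ \langle u,w\rangle+\varepsilon\big(\sqrt{1+|w|^2}-1\big)\Big),\qquad p_u=(p_1,\tilde p_2u),$$

$$G_u(e)=e-\tilde\Gamma(\pi_u(e))\,p_u .$$

We have $\pi_u(0)=0$, $\|\pi_u'\|\le1+2\varepsilon$, $\|\pi_u(e)-\pi_u'(e)e\|_0\le2\varepsilon\|e\|$ and $\|p_u\|\le1+O(\varepsilon)$. Thus $G_u(0)=0$ and $G_u'(0)=I$. Also $G_u$ satisfies (C₂) and (C₃), with constants $1+O(\varepsilon)$ and $L(1+O(\varepsilon))$, on the ball of radius $(R-\varepsilon)/(1+2\varepsilon)$. It is $C^\infty$, and its second derivative is bounded on bounded sets independently of $\mathbf H$ and $u$.

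The operator $A_u(t,w)=(t,w)-at\,p_u$ is invertible, since $ap_1<1$. Set

$$x_0=0,\qquad x_u^\star=-\tilde b\,(n_1,u),\qquad F_u(x)=A_u^{-1}G_u(x-x_u^\star).$$

By (3.2), $\|x_0-x_u^\star\|\le\tilde b$. For $u\ne v$ we have $\|x_u^\star-x_v^\star\|\ge\tilde b\,|u-v|\ge b$.

*Most of the operators agree near any given point.* Let $x=(t,w)$ satisfy $\langle u,w\rangle\ge-\varepsilon|w|$. The second coordinate of $\pi_u(x-x_u^\star)$ is at least

$$\langle u,w\rangle+\tilde b+\varepsilon(|w|-2)\ge b+2\varepsilon .$$

By (3.1), on a neighbourhood of $x$ we then have

$$F_u(x')=x'-y,\qquad y=x_u^\star+\frac{\tilde\beta\,p_u}{1-ap_1}=\Big(\frac{\tilde\beta p_1}{1-ap_1}-\tilde bn_1,\ 0\Big). \tag{3.3}$$

The point $y$ does not depend on $u$.

Suppose that $m\ge1$ vectors $u\in\mathcal U$ satisfy $\langle u,w\rangle<-\varepsilon|w|$. Their sum has norm greater than $m\varepsilon$ and squared norm at most $m+m^2\varepsilon^2/2$. Hence $m<J:=2/\varepsilon^2$. So at each point of $\mathbf X$, all but at most $J$ of the operators $F_u$ have the germ of the affine map $x'\mapsto x'-y$.

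Now dilate: replace $F_u(x)$ by $\theta F_u(x/\theta)$ with a suitable $\theta=1+O(\varepsilon)$, $\theta\ge1$. This divides the constants by $\theta$ and multiplies all distances by $\theta$. We obtain (C₁)–(C₃) with exactly the constants $1$, $L$, $R$. Fix $\varepsilon$ so small that $\theta\tilde b<r$.

*Failure of every method.* Run a deterministic method on the affine map. If it makes $N$ evaluations, then it behaves identically on $F_u$ for all but at most $NJ$ indices $u$.

For (O₁), let $\mathcal U$ be an uncountable orthonormal set. An infinite run excludes only countably many $u$, and its approximations converge to at most one $x_u^\star$. So the method fails for some $u$.

This holds for every $r>b$, while Newton's method converges from all distances below $\min\{R,2/5\}$ by (2.5). Hence $b\ge2/5$. Since $\tilde b>b$, distinct zeros $x_u^\star$ are more than $2/5$ apart.

For (O₂), let $\mathbf H=\mathbb R^{d-1}$. Hoeffding's inequality and a union bound, applied to normalized random sign vectors, give a set $\mathcal U$ with at least $e^{c'd}$ elements for large $d$, where $c'=c'(\varepsilon)>0$. An output lies within $1/5$ of at most one $x_u^\star$. So a deterministic method with $N$ evaluations succeeds for at most $NJ+1$ indices. Averaging over the random choices of a randomized method, we see that success probability $1/2$ for every $u$ requires $NJ+1\ge|\mathcal U|/2$. This proves (O₂). $\square$

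**Proof of Theorem 3.1:** (a) Let $b=\rho_B(R)$, take $k$ from (2.2), and put

$$\lambda=\frac{k-b}{k+b}\le\sqrt2-1,\qquad a=b,\qquad\beta=\frac{b(1-b)}\lambda .$$

Equation (2.2) says that $\varphi_R(k)=b(k-1)/\lambda$. Hence

$$(k+b)b-\varphi_R(k)=\beta. \tag{3.4}$$

In the $\lambda$-plane write $e=\xi n+\eta p$ and $s=\xi+\eta$. Then

$$t=\eta-\xi,\qquad z=\xi+\lambda\eta,\qquad\|e\|_0=\max\{|t|,|s|\},\qquad ks-bt=(k+b)z.$$

The norm of a derivative is $\max\{|\partial_\xi|,|\partial_\eta|\}$.

Let $\psi(v)=v^2/2$ for $0\le v\le\min\{k,R\}$, and continue $\psi$ linearly with slope $k$. Then $\psi(v)\ge kv-\varphi_R(k)$ for all $v\ge0$, and $0\le\psi'(v)\le v$ for $v<R$. With $v_+=\max\{v,0\}$, define

$$\ell=bt+\beta,\qquad\Gamma_1=\psi(|s|),\qquad\Gamma_2=\ell+\eta_+^2-\tfrac12(t+b)_+^2,\qquad\Gamma=\min\{\Gamma_1,\Gamma_2,\ell\}.$$

We verify that $\Gamma$ is a trap with parameters $(b,R,3)$.

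*Property* (T₁). Since $b<3/4$, we have $\beta\ge(1+\sqrt2)b(1-b)>b^2/2$. So $\ell(0)$ and $\Gamma_2(0)$ are positive, and $\Gamma=s^2/2$ near $0$.

*Property* (T₂). We have $\|\Gamma_1'\|\le|s|$ for $\|e\|_0<R$. Next,

$$\partial_\xi\Gamma_2=\max\{t,-b\},\qquad\partial_\eta\Gamma_2=2\eta_+-\max\{t,-b\}.$$

The first derivative is at most $|t|$ in modulus, and so is the second when $\eta\le0$. When $\eta>0$, the second equals $s$ if $t\ge-b$, and it lies between $0$ and $2\eta-t=s$ if $t<-b$. Thus $\|\Gamma_2'(e)\|\le\|e\|_0$ everywhere.

Finally, $\|\ell'\|=b$. If $\|e\|_0<b$, then $t+b>0$ and $2\eta=t+s<t+b$, so $\Gamma_2<\ell$. Hence $\ell$ can be the minimum only where $\|e\|_0\ge b$. This proves (T₂).

*Property* (T₃). Let $z\ge b$. By (3.4),

$$\Gamma_1\ge ks-\varphi_R(k)\ge bt+(k+b)b-\varphi_R(k)=\ell .$$

Also $t+b\le t+z=(1+\lambda)\eta\le\sqrt2\,\eta_+$, so $\Gamma_2\ge\ell$. Thus $\Gamma=\ell$ for $z\ge b$, and $\beta p_2=\beta\lambda=b(1-b)$ as required. Lemma 3.2 now gives (a).

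(b) Let $b=\rho_H(R)<R$. In the Euclidean plane take

$$a=b,\qquad p=(b,\sqrt{1-b^2}),\qquad\beta=b\sqrt{1-b^2}.$$

Taking sines in the equation $\arcsin b+\arcsin(b/R)=\pi-\arcsin(R/2)$ gives

$$b\sqrt{R^2-b^2}+\beta=R^2/2. \tag{3.5}$$

Since $R\le1$, the same equation gives $\arcsin(b/R)\ge5\pi/12$. In particular $\sqrt{R^2-b^2}\le b$.

Let $\psi(s)=s^2/2$ for $s\le R$ and $\psi(s)=b\sqrt{s^2-b^2}+\beta$ for $s\ge R$. This function is continuous by (3.5). Define

$$\Gamma(t,z)=\min\big\{\psi(\|(t,z)\|_0),\ t\min\{z,b\}+\beta\big\}.$$

Property (T₁) holds because $\beta>0$. The second function in the minimum has gradient $(z,t)$ for $z<b$ and $(b,0)$ for $z>b$. Hence (T₂) holds with $L=3$.

For (T₃), let $z\ge b$, $s=\|(t,z)\|_0$ and $v=\sqrt{s^2-b^2}\ge t$. It suffices to show that $\psi(s)\ge bv+\beta$. For $s\ge R$ this is an equality. For $s\le R$, the function $\psi(s)-bv=(b-v)^2/2$ decreases on $0\le v\le\sqrt{R^2-b^2}$, and it equals $\beta$ at the right endpoint by (3.5). So $\Gamma$ is a trap, and Lemma 3.2 gives (b).

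(c) By (2.5), Newton's method attains every $r<r_{\mathcal A}$. Let $r>r_{\mathcal A}$. Choose $a$ with $r_{\mathcal A}<a<\min\{r,1\}$ and put $\beta=La^2/2$. The inequality $a>r_{\mathcal A}$ means that $a(1-a)<\beta$. We can therefore choose $b\in(a,\min\{r,1\})$ with

$$\lambda=b(1-a)/\beta<1 .$$

In the $\lambda$-plane put $\ell=at+\beta$ and

$$g(t)=\begin{cases}(L-2)t^2/2,&t\ge-a,\\ at+\beta,&t\le-a.\end{cases}$$

This function is continuous. Since $1\le L\le3$, it satisfies $|g'(t)|\le|t|$ and $|g(t)-tg'(t)|\le Lt^2/2$ for $t\neq-a$.

Because $\lambda<1$, the compact set $\{\|e\|_0\le R_1,\ z\ge b\}$ shrinks to the point $bn$ as $R_1\downarrow b$. At that point $t=-b<-a$. So for some $R_1\in(b,r)$, the compact set $\{\|e\|_0\le R_1,\ t\ge-a\}$ lies in $\{z<b\}$. Let $\zeta(z)$ be a smooth function equal to $1$ on this last set and to $0$ for $z\ge b$. Then

$$\Gamma=\ell+\zeta(z)\,(g(t)-\ell)$$

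equals $g(t)$ for $\|e\|_0\le R_1$ and equals $\ell$ for $z\ge b$. It is a trap with parameters $(b,R_1,L)$.

Apply Lemma 3.2 with a radius $r_1\in(b,R_1)$, and dilate the resulting operators by the factor $r/r_1>1$. The constants decrease and the zeros move further apart. The starting point lies in $U(x^\star,r)$, and the hypotheses hold with $R=rR_1/r_1>r$. $\square$

**Remark 3.3.** The norm used for the $\lambda$-plane in Lemma 3.2 lies between $\max\{|t|,|w|\}$ and $|t|+2|w|$. The gap between the two columns of the table thus already appears for norms that are uniformly equivalent to a Hilbert norm.

## 4. Examples

**Example 4.1.** The problem $v''+v^2=0$, $v(0)=v(1)=0$, considered in [3], can be written in $C[0,1]$ as $F(v)=v-\mathcal K(v^2)=0$. Here $\mathcal K$ is the Green operator of $-d^2/dt^2$, which has norm $1/8$. At the solution $v=0$, conditions (C₁)–(C₃) hold on the whole space with $L_0=L=1/4$ in the original norm. Newton's radius is $r_{\mathcal A}=8/3$, and the radius that [3] gives for (1.2) is smaller. Theorem 2.1 yields convergence from every radius below $4\rho_B(\infty)=2.985\ldots$, without using (C₃).

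**Example 4.2.** Apply (1.2), with any $\alpha$, to an operator $F_u$ of Lemma 3.2, starting at $x_0=0$. By (3.3), $F_u$ agrees with a map $x\mapsto x-y$ near the whole line $w=0$, and this line contains $x_0$ and $y$. Hence $y_0=y$, $z_0=\frac23y$, $H_0=0$ and $x_1=y$. The method terminates after one step, at a solution different from $x_u^\star$. Newton's method does the same, and damped Newton steps stay on the line as well.

## References

[1] Allgower E.L., Georg K., *Numerical Continuation Methods: An Introduction*, Springer, Berlin, 1990.

[2] Argyros I.K., George S., *Local convergence of Jarratt-type methods with less computation of inversion under weak conditions*, Math. Model. Anal. **22** (2017), 228–236.

[3] Argyros I.K., González D., Khattri S.K., *Local convergence of a one parameter fourth-order Jarratt-type method in Banach spaces*, Comment. Math. Univ. Carolin. **57** (2016), DOI 10.14712/1213-7243.2015.171.

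[4] Brown P.N., Saad Y., *Hybrid Krylov methods for nonlinear systems of equations*, SIAM J. Sci. Statist. Comput. **11** (1990), 450–481.

[5] Castro Marín R.A., *Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations*, arXiv:2611.08801, 2026.

[6] Colbrook M.J., *Adversarial Wronskians: a proof of the Kung–Traub conjecture*, arXiv:2610.40660, 2026.

[7] Heinrich S., *Ultraproducts in Banach space theory*, J. Reine Angew. Math. **313** (1980), 72–104.

[8] Hirsch M.D., Papadimitriou C.H., Vavasis S.A., *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity **5** (1989), 379–416.

[9] Jang U., Ryu E.K., *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947, 2026.

[10] Nemirovsky A.S., Yudin D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

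[11] Rheinboldt W.C., *An adaptive continuation process for solving systems of nonlinear equations*, Banach Center Publ. **3** (1978), 129–142.

[12] Traub J.F., Woźniakowski H., *Convergence and complexity of Newton iteration for operator equations*, J. ACM **26** (1979), 250–258.

[13] Traub J.F., Woźniakowski H., *Optimal radius of convergence of interpolatory iterations for operator equations*, Aequationes Math. **21** (1980), 159–172.

[14] Wang X., *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal. **20** (2000), 123–134.

[15] Wasilkowski G.W., *Can any stationary iteration using linear information be globally convergent?*, J. ACM **27** (1980), 263–269.

[16] Wayburn T.L., Seader J.D., *Homotopy continuation methods for computer-aided process design*, Comput. Chem. Engng. **11** (1987), 7–25.
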